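# PATH LAW CONVERGENCE BY TENT MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of *Activation Steering by Path Law Matching*: the Kolmogorov loss identifies the reference path law, and it tends to zero exactly when the steered laws converge weakly to that law. The established argument combines three separate results. Tensor products of universal kernels are universal, vague convergence to a probability measure is weak convergence, and weak convergence passes to product measures. We replace all three by one lemma on tent functions, proved by a single approximation from below. Applied on the trajectory space, the lemma turns vanishing loss into weak convergence. Applied on pairs of trajectories, it gives the converse. The theorem is obtained at full strength from elementary measure theory and the basic properties of reproducing kernels.

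## 1 INTRODUCTION

Activation steering controls a pretrained network by transforming its hidden states. Anonymous (2027) proposes to fit these transformations by matching the joint law of the activations at all depths, called the path law. The objective, named the Kolmogorov loss, is a weighted sum of squared maximum mean discrepancies (MMD; Gretton et al., 2012) over contiguous groups of layers. Its central guarantee, Theorem 4.3 of that paper, says that the loss identifies the path law and characterizes weak convergence to it.

The hypotheses of this theorem concern one layer at a time, and only functions that vanish at infinity. Its conclusion concerns all bounded continuous functions of a whole trajectory. How much machinery is needed to pass from one to the other?

Existing arguments make the passage in stages. Szabó & Sriperumbudur (2018) show that products of $c_0$-universal kernels are $c_0$-universal. Sriperumbudur (2016) and Simon-Gabriel et al. (2023) show that continuous kernels of this kind metrize weak convergence. The latter proof invokes one theorem to upgrade vague convergence and another to handle product measures. Anonymous (2027) cites the tensor product theorem, performs the upgrade with a cutoff, and treats product measures by Lévy's continuity theorem.

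We observe that one family of test functions does the work of all three stages. Tent functions on a grid factor over coordinates, so they suit both product kernels and product measures. They also form a nonnegative partition of unity, so they give explicit lower approximations to nonnegative continuous functions.

The paper contributes the following:

1. **One lemma for both directions.** We reduce the whole theorem to the fact that tent integrals determine weak convergence, and we prove that fact in a few lines.
2. **A complete elementary proof.** We recover every assertion under the original hypotheses. The argument needs no universality theorem for product kernels, Stone–Weierstrass theorem, tightness estimate, or Fourier analysis.

The lemma is a special case of classical results. The contribution is the shorter route to the theorem, and Appendix B credits its ingredients.

## 2 PATH LAWS AND THE KOLMOGOROV LOSS

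### 2.1 Kernel embeddings

A *law* is a Borel probability measure on a Euclidean space. We write $\mu f=\int f\,d\mu$. Weak convergence $\mu_n\Rightarrow\mu$ means that $\mu_nf\to\mu f$ for every bounded continuous $f$. The space $C_0(\mathbb R^d)$ consists of the continuous functions that vanish at infinity.

A *kernel* always means a real valued, bounded, continuous, positive definite kernel. Products and nonnegative linear combinations of kernels are kernels. The reproducing kernel Hilbert space $\mathcal H_G$ of a kernel $G$ is the completion of the span of its *sections* $G(x,\cdot)$, and $h(x)=\langle h,G(x,\cdot)\rangle$ for $h\in\mathcal H_G$ (Aronszajn, 1950). Thus $|h(x)|\le\|h\|_{\mathcal H_G}\sqrt{G(x,x)}$, and convergence in $\mathcal H_G$ implies uniform convergence.

The mean embedding $m_\mu\in\mathcal H_G$ is defined by $\langle h,m_\mu\rangle=\mu h$, and $\mathrm{MMD}_G(\nu,\mu)=\|m_\nu-m_\mu\|_{\mathcal H_G}$. Expanding the square gives

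$$\mathrm{MMD}_G^2(\nu,\mu)=(\nu\otimes\nu)G-2(\nu\otimes\mu)G+(\mu\otimes\mu)G, \tag{1}$$

and the Cauchy–Schwarz inequality gives

$$|\nu G(x,\cdot)-\mu G(x,\cdot)|\le\sqrt{G(x,x)}\;\mathrm{MMD}_G(\nu,\mu). \tag{2}$$

The kernel is *characteristic* if $\mathrm{MMD}_G(\nu,\mu)=0$ forces $\nu=\mu$.

### 2.2 The loss over contiguous groups

We use the setting of Anonymous (2027). A trajectory is a point $z=(z_0,\dots,z_L)$ of $\mathcal Z=(\mathbb R^d)^{L+1}$. For $0\le a\le b\le L$, put $z_{a:b}=(z_a,\dots,z_b)$, and let $\mu^{a:b}$ be the corresponding marginal of a law $\mu$ on $\mathcal Z$. Given depth kernels $k_0,\dots,k_L$ on $\mathbb R^d$ and weights $w_{a,b}\ge0$ summing to one, set

$$K_{a:b}(z_{a:b},z'_{a:b})=\prod_{\ell=a}^b k_\ell(z_\ell,z'_\ell),\qquad K_{\mathrm{Kol}}(z,z')=\sum_{a\le b}w_{a,b}K_{a:b}(z_{a:b},z'_{a:b}).$$

Let $\mathcal D_r$ be the reference law on $\mathcal Z$, and let $\mathcal D_\theta$, $\theta\in\Theta$, be the steered laws. The group losses and the population Kolmogorov loss are

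$$\mathcal L_{I_{a:b}}(\theta)=\mathrm{MMD}^2_{K_{a:b}}\big(\mathcal D_\theta^{a:b},\mathcal D_r^{a:b}\big),\qquad \mathcal L_{\mathrm{Kol}}(\theta)=\sum_{a\le b}w_{a,b}\,\mathcal L_{I_{a:b}}(\theta).$$

## 3 FROM TENT FUNCTIONS TO WEAK CONVERGENCE

We need test functions that can be approximated one layer at a time and that still control every bounded continuous function. The basis functions of multilinear interpolation meet both requirements.

**Definition 3.1** (Tent)**.** A *tent* on $\mathbb R^p$ is a function

$$t_{m,j}(x)=\prod_{i=1}^p\max\{0,\,1-|mx_i-j_i|\},\qquad m\in\{1,2,\dots\},\quad j\in\mathbb Z^p.$$

*Remark* 3.2. The tent $t_{m,j}$ is continuous, takes values in $[0,1]$, and is positive exactly on the cube $|x-j/m|_\infty<1/m$. If the coordinates are split into blocks, it is a product of tents on the blocks. Finally,

$$\sum_{j\in\mathbb Z^p}t_{m,j}=1\qquad\text{for every } m. \tag{3}$$

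Indeed, for $p=1$ the only possibly nonzero terms at $x$ are $1-s$ and $s$, where $s$ is the fractional part of $mx$. Multiplying over coordinates gives the general case.

**Lemma 3.3** (Tent matching)**.** *Let $\mu_n$ and $\mu$ be laws on $\mathbb R^p$. If $\mu_nt\to\mu t$ for every tent $t$, then $\mu_n\Rightarrow\mu$.*

Appendix A.1 contains the proof.

## 4 THEORETICAL ANALYSIS

We now state the main theorem with its original hypotheses and all of its conclusions.

**Theorem 4.1** (Anonymous, 2027, Theorem 4.3)**.** *Fix the depth kernels, weights, and reference law of Section 2.2. Suppose that $w_{0,L}>0$ and that every $\mathcal H_{k_\ell}$ is a uniformly dense subspace of $C_0(\mathbb R^d)$.*

*The kernel $K_{\mathrm{Kol}}$ is then bounded, continuous, and characteristic, and*

$$\mathcal L_{\mathrm{Kol}}(\theta)=\mathrm{MMD}^2_{K_{\mathrm{Kol}}}(\mathcal D_\theta,\mathcal D_r)\qquad\text{for all }\theta\in\Theta.$$

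*The loss therefore vanishes exactly when $\mathcal D_\theta=\mathcal D_r$. Along any sequence $(\theta_n)$ in $\Theta$,*

$$\mathcal L_{\mathrm{Kol}}(\theta_n)\to0\quad\Longleftrightarrow\quad\mathcal L_{I_{0:L}}(\theta_n)\to0\quad\Longleftrightarrow\quad\mathcal D_{\theta_n}\Rightarrow\mathcal D_r.$$

*Remark* 4.2. The proof, given in Appendix A.2, factors a tent in two ways. A tent on $\mathcal Z$ factors over layers, so vanishing loss forces its integrals to converge. A tent on $\mathcal Z\times\mathcal Z$ factors over the two trajectories, so weak convergence forces its integrals under the product laws in Equation 1 to converge. Lemma 3.3 finishes each direction. Table 1 shows what this replaces.

Table 1: The three substantive steps of the established argument and their replacements.

| Step | Established argument | This paper |
|---|---|---|
| From single layers to trajectories | Universality of the product kernel, from the tensor product theorem or Stone–Weierstrass | A tent is a product of tents |
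| From decaying to bounded test functions | A cutoff estimate, or a cited theorem on vague convergence | Lemma 3.3 on $\mathcal Z$ |
| From weak convergence to vanishing loss | Lévy's continuity theorem, or a cited theorem on product measures | Lemma 3.3 on $\mathcal Z\times\mathcal Z$ |

*Remark* 4.3. The proof never uses the inclusion $\mathcal H_{k_\ell}\subseteq C_0(\mathbb R^d)$. It needs only that each tent on $\mathbb R^d$ be a uniform limit of functions in $\mathcal H_{k_\ell}$.

## 5 CONCLUSION

The identification and convergence guarantees for the Kolmogorov loss follow from one elementary lemma applied twice. The saving comes from never proving density in $C_0(\mathcal Z)$. Uniform approximation is needed only for tents, and pointwise approximation from below handles every other test function. A limitation is that the grid is Euclidean. This is the setting of Theorem 4.1, but the general metrization results discussed in Appendix B also cover other locally compact spaces. We do not revisit the source paper's separate results on functional error and difference-in-means recovery.

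## A PROOFS

### A.1 Proof of Lemma 3.3

**Lemma.** *If laws $\mu_n,\mu$ on $\mathbb R^p$ satisfy $\mu_nt\to\mu t$ for every tent $t$, then $\mu_n\Rightarrow\mu$.*

*Proof.* For a bounded continuous $f\ge0$, form the finite sum

$$f_m=\sum_{|j|_\infty\le m^2}\Big(\inf_{\{t_{m,j}>0\}}f\Big)\,t_{m,j}.$$

Equation 3 gives $0\le f_m\le f$. Fix $x$. Once $m\ge|x|_\infty+1$, the sum includes every $t_{m,j}$ that is positive at $x$, so

$$f_m(x)\ge\inf_{|y-x|_\infty<2/m}f(y).$$

Hence $f_m\to f$ pointwise. By the hypothesis and then bounded convergence,

$$\liminf_n\mu_nf\;\ge\;\lim_n\mu_nf_m\;=\;\mu f_m\;\xrightarrow[m\to\infty]{}\;\mu f.$$

For any bounded continuous $g$, apply this to $f=\|g\|_\infty\pm g$. All the measures have mass one, so the constants cancel, leaving $\liminf_n\mu_ng\ge\mu g\ge\limsup_n\mu_ng$. □

### A.2 Proof of Theorem 4.1

Write $K=K_{0:L}$. We prove the theorem for arbitrary laws. Its form in Section 4 is the case $\nu=\mathcal D_\theta$, $\mu_n=\mathcal D_{\theta_n}$, $\mu=\mathcal D_r$.

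**Theorem.** *Under the hypotheses of Theorem 4.1, $K_{\mathrm{Kol}}$ is a bounded, continuous, characteristic kernel. All laws $\nu,\mu$ on $\mathcal Z$ satisfy*

$$\mathrm{MMD}^2_{K_{\mathrm{Kol}}}(\nu,\mu)=\sum_{a\le b}w_{a,b}\,\mathrm{MMD}^2_{K_{a:b}}(\nu^{a:b},\mu^{a:b}), \tag{4}$$

*and for laws $\mu_n,\mu$ on $\mathcal Z$ the following are equivalent:*

$$\text{(i) }\mathrm{MMD}_{K_{\mathrm{Kol}}}(\mu_n,\mu)\to0,\qquad\text{(ii) }\mathrm{MMD}_K(\mu_n,\mu)\to0,\qquad\text{(iii) }\mu_n\Rightarrow\mu.$$

*Proof.* **Decomposition, and (i) implies (ii).** As a nonnegative combination of products of kernels, $K_{\mathrm{Kol}}$ is bounded, continuous, and positive definite. Equation 4 holds because Equation 1 is linear in $G$ and $K_{a:b}$ involves only the layers $a,\dots,b$. Its terms are nonnegative and $w_{0,L}>0$, so (i) implies (ii).

**Factoring over layers: (ii) implies (iii).** Let $t(z)=\prod_{\ell=0}^L t_\ell(z_\ell)$ be a tent on $\mathcal Z$, and let $\varepsilon>0$. Each $t_\ell$ lies in $C_0(\mathbb R^d)$. By the density hypothesis and Section 2.1, some finite linear combination $h_\ell$ of sections of $k_\ell$ satisfies $\|h_\ell-t_\ell\|_\infty\le\varepsilon$.

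Multiplying out $h(z)=\prod_\ell h_\ell(z_\ell)$ gives a finite linear combination of functions $\prod_\ell k_\ell(x_\ell,z_\ell)=K(x,z)$. Thus $\mu_nh\to\mu h$ by (ii) and Equation 2. Since $0\le t_\ell\le1$,

$$\limsup_n|\mu_nt-\mu t|\le2\|h-t\|_\infty\le2\big((1+\varepsilon)^{L+1}-1\big).$$

Letting $\varepsilon\downarrow0$ gives $\mu_nt\to\mu t$, and Lemma 3.3 gives (iii).

**Factoring over trajectories: (iii) implies (i).** A tent on $\mathcal Z\times\mathcal Z$ has the form $t(z)t'(z')$ for tents $t,t'$ on $\mathcal Z$. Its integrals under $\mu_n\otimes\mu_n$ and $\mu_n\otimes\mu$ are $(\mu_nt)(\mu_nt')$ and $(\mu_nt)(\mu t')$. By (iii), both tend to $(\mu t)(\mu t')$. Lemma 3.3 shows that both sequences of product laws converge weakly to $\mu\otimes\mu$. Since $K_{\mathrm{Kol}}$ is bounded and continuous, Equation 1 gives (i).

**Identification.** If $\mathrm{MMD}_{K_{\mathrm{Kol}}}(\nu,\mu)=0$, the constant sequence $\mu_n=\nu$ satisfies (i), hence (iii). So $\nu f=\mu f$ for every bounded continuous $f$. Taking $f=\max\{0,1-m\operatorname{dist}(\cdot,C)\}$ and letting $m\to\infty$ shows that $\nu$ and $\mu$ agree on every nonempty closed set $C$. The closed sets form a $\pi$-system generating the Borel sets, so $\nu=\mu$. □

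## B RELATED WORK AND FURTHER DISCUSSION

**Metrization by MMD.** Uniform approximation of a test function by RKHS functions is a standard step, found in Sriperumbudur et al. (2010). Sriperumbudur (2016, Theorem 3.2) proves metrization on locally compact Polish spaces, and Simon-Gabriel et al. (2023) remove the Polish assumption. Their sufficiency lemma, combined with universality of product kernels, is the closest earlier route to Theorem 4.1 and the shortest we know. It delegates the passage from vague to weak convergence and the convergence of product measures to Berg et al. (1984, Corollary 2.4.3 and Theorem 2.3.3). The recent treatments of Lin (2026) and Anonymous (2027) carry out the first of these with a cutoff. Barp et al. (2024) obtain tightness from RKHS functions that bound indicators, a related use of one sided approximation. The decomposition in Equation 4 and the deduction of (ii) from (i) are the same as in Anonymous (2027).

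**Universality of product kernels.** Carmeli et al. (2010) and Szabó & Sriperumbudur (2018, Theorem 5) establish universality of products. On compact spaces, Blanchard et al. (2017) derive it from the tensor product feature space and the Stone–Weierstrass theorem. We borrow the familiar step of approximating a product factor by factor, but apply it only to tents. Triangle functions also appear in the universality proof of Colbert & Peet (2020) for a particular class of kernels.

**Convergence determining classes.** The statement of Lemma 3.3 follows from the classical theory of convergence determining classes (Ethier & Kurtz, 1986, Chapter 3, Section 4). Approximation from below and the passage to $\|g\|_\infty\pm g$ are standard devices from proofs of the portmanteau theorem. Billingsley (1999, Section 2) handles product measures by an analogous criterion on rectangles with null boundaries. Tents serve as continuous versions of those rectangles. They need no boundary condition, and the depth kernels can approximate their factors uniformly, which is why one lemma serves both directions of Theorem 4.1.
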